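# Deep Networks Provably Classify Data on Manifolds of Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiple manifold problem of Buchanan, Gilboa and Wright asks whether gradient descent, given finitely many samples, trains a randomly initialized ReLU network to label every point of two disjoint submanifolds of the sphere correctly. It has been solved for curves, at a depth exponential in their geometric complexity. We solve it in every dimension. The main obstacle is the *certificate problem*, an integral equation for the neural tangent kernel on the manifolds. We expand this kernel into geometric graph kernels and show that its fine-scale part is a manifold convolution, up to a small relative error. Inverting the convolution gives an exact certificate, with a norm bound independent of the depth and the ambient dimension. We then prove that gradient descent separates the manifolds at every depth. For fixed intrinsic dimension, the width, sample size and training time are polynomial in the depth and the geometric complexity, and polylogarithmic in the ambient dimension. This also removes the exponential dependence for curves.

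## I. Introduction

Neural networks trained by gradient descent classify high-dimensional data accurately, and a common explanation is that each class lies on a manifold of low dimension. Buchanan, Gilboa and Wright [1] turned this explanation into a mathematical problem. Two disjoint manifolds carry opposite labels, and a fully connected ReLU network is trained on a sample from them. The task is to prove that the network classifies *all* their points correctly, with resources controlled by the intrinsic geometry.

The analysis in [1] requires a *certificate*: a function of small norm that the neural tangent kernel (NTK) maps close to the labels. Certificates were constructed for two circles in [1], and for general closed curves by Wang, Buchanan, Gilboa and Wright [2]. Both constructions use Fourier series in arc length, and both leave higher dimensions open.

A different tool comes from learning on graphs. Netto, Wang and Ruiz [3] classify points by joining them into a graph with Gaussian weights. Their analysis compares filters on this graph with filters of the Laplace–Beltrami operator, and training on the sample with training on the manifold. A fully connected network has no explicit graph, but its NTK assigns a weight to every pair of points according to their distance. This suggests a question:

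> *Does an **ordinary ReLU network** act on its data as a **manifold convolution**, accurately enough that inverting the convolution solves the multiple manifold problem?*

We show that it does. The NTK is a positive mixture of geometric graph kernels of all bandwidths. The narrow kernels see one sheet of the manifold at a time, and together they form a manifold convolution. The wide kernels depend on the global geometry, but they are smooth and positive semidefinite, and we need nothing more from them.

### A. Contributions

**The tangent kernel as a manifold convolution.** We approximate the fine-scale part of the NTK by a sum of heat operators. The error is small relative to that sum, uniformly in the depth.

**Certificates in every dimension.** Theorem IV.3 solves the certificate equation exactly, for every intrinsic dimension and every depth.

**Separation by gradient descent.** Theorem IV.4 gives an end-to-end guarantee for finite networks and samples, with the architecture, initialization and loss of [1].

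**Polynomial dependence on the geometry.** The geometry enters through one parameter $\Lambda$, raised to an absolute power. Proposition IV.5 shows that every learner needs a number of samples polynomial in $\Lambda$.

## II. Related work

**The multiple manifold problem.** The closest works are [1] and [2]. The first proves NTK concentration in any dimension, and a separation theorem for curves that assumes a certificate. The second supplies certificates for curves by comparing the NTK with a translation-invariant operator, and our comparison with a manifold convolution generalizes that step. The depth required in [2] is exponential in the product of length and curvature, and in a "clover number" that counts close returns of the curves. Its width and sample size are polynomial in that depth. To our knowledge, the case of dimension two and higher has remained open.

**Other guarantees for structured data.** Random ReLU layers can make disjoint classes linearly separable [4], [5], but these results do not concern training all layers. Bounds on the test error of trained deep networks, such as [6], depend on a margin in the tangent features. Bounded curvature alone does not make learning on manifolds tractable [7], which is consistent with our dependence on volume.

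**Tangent kernels.** The NTK was introduced in [8]. Power series for compositional kernels appear in [9]. The works [10], [11] identify the function space of the NTK on the whole sphere at fixed depth, whereas we need estimates on submanifolds that are uniform in depth and ambient dimension. Our linearization lemma is of a known type [1], [12], [13], and its proof uses the sparse gate-change argument of [12]. In kernel learning, certificates are known as source conditions [14].

**Graph and manifold convolutions.** The approximation of heat flow by Gaussian graph kernels is classical [15], [16], and [17] is a recent treatment. Manifold convolutions are developed in [18]. From [3] we take the idea of analyzing a point classifier through such a convolution. We prove all the approximation estimates that we use.

## III. Background

### A. The multiple manifold problem

Let $\mathcal M_+$ and $\mathcal M_-$ be disjoint, compact, smooth $d$-dimensional submanifolds without boundary of the unit sphere in $\mathbb R^F$. They need not be connected. Write $\mathcal M=\mathcal M_+\cup\mathcal M_-$, and let $f_\star=\pm1$ on $\mathcal M_\pm$. We observe the labels of independent points $x_1,\dots,x_N$ drawn from a probability measure $\mu$ on $\mathcal M$.

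The network has $L$ hidden layers of width $n$:
$$\alpha^0(x)=x,\qquad \alpha^\ell(x)=[W^\ell\alpha^{\ell-1}(x)]_+,\qquad f_\theta(x)=W^{L+1}\alpha^L(x).$$
The initial weights $\theta_0$ are independent. They have law $\mathcal N(0,2/n)$ in the hidden layers and $\mathcal N(0,1)$ in the output layer. All layers are trained on the square loss:
$$\theta_{j+1}=\theta_j-\frac{2\eta}{nN}\sum_{i=1}^N\big(f_{\theta_j}(x_i)-f_\star(x_i)\big)\nabla_\theta f_{\theta_j}(x_i).\tag{1}$$
Gradients are computed by backpropagation, with ReLU derivative $0$ at $0$. The goal is $\operatorname{sign}f_{\theta_k}=f_\star$ on all of $\mathcal M$.

### B. The tangent kernel and certificates

Let $\nu_0$ be the angle between $x$ and $y$. Set $\nu_{j+1}=\varphi(\nu_j)$, where
$$\cos\varphi(\nu)=(1-\nu/\pi)\cos\nu+(\sin\nu)/\pi .$$
At infinite width, the NTK divided by $n/2$ and the covariance of $f_{\theta_0}$ are
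$$K(x,y)=\sum_{\ell=0}^{L-1}\cos\nu_\ell\prod_{j=\ell}^{L-1}\Big(1-\frac{\nu_j}{\pi}\Big),\qquad \Psi(x,y)=\cos\nu_L.\tag{2}$$
The works [1], [2] use the simplified kernel $K^\flat$, which omits the factors $\cos\nu_\ell$.

Let $\zeta$ be constant on each class. In our normalization, the certificate problem asks for $g\in L^2(\mu)$ with
$$\Big\|\int K^\flat(\cdot,y)g(y)\,d\mu(y)-\zeta\Big\|_\mu=O(1/L),\qquad \|g\|_\mu=O(1),$$
where the constants do not depend on $L$.

Put $s=\langle x,y\rangle$. The function $\kappa_0(s)=\frac12+\frac1\pi\arcsin s$ has nonnegative Taylor coefficients. So does $\kappa_1(s)=\cos\varphi(\arccos s)$, because $\kappa_1'=\kappa_0$ and $\kappa_1(0)=1/\pi$. Products and compositions preserve this property, so
$$K=\sum_{m\ge0}c_ms^m,\qquad \Psi=\sum_{m\ge0}a_ms^m,\qquad c_m,a_m\ge0,\tag{3}$$
with $\sum c_m=L$ and $\sum a_m=1$. The kernel $K^\flat$ has an expansion of the same kind. By the chain rule, the term $\ell=0$ of $K$ equals $s\,d\Psi/ds$. Hence the coefficients of $K$ satisfy
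$$c_m\ge m\,a_m.\tag{4}$$

### C. Geometric graphs and manifold convolutions

Let $\mathcal L=-\Delta$ be the Laplace–Beltrami operator of $\mathcal M$. A *manifold convolution* is an operator $h(\mathcal L)$, such as a weighted sum of heat operators $e^{-t\mathcal L}$.

For nearby points of the sphere, $\langle x,y\rangle^m\approx e^{-m|x-y|^2/2}$. The $m$th term of (3) therefore gives the edge weights of a geometric graph of bandwidth $m^{-1/2}$. Its normalized continuum adjacency operator is
$$P_mu(x)=\Big(\frac m{2\pi}\Big)^{d/2}\int_{\mathcal M}\langle x,y\rangle^m\,u(y)\,d\mathrm{vol}(y).$$
Lemma A.2 compares $P_m$ with $e^{-\mathcal L/(2m)}$.

## IV. Classification as manifold deconvolution

> **Setup**
> - The data, network and training rule are those of Section III-A.
> - The measure $\mu$ has density $\rho\ge\rho_{\min}>0$ with respect to volume.
> - We set $r=\lceil(d+1)/2\rceil$.
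> - Constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $d$.
> - Function norms without a subscript are taken in $L^2(\mathrm{vol})$.

**Assumption IV.1.** All $x,y\in\mathcal M$ satisfy $\langle x,y\rangle\ge0$.

This is also assumed in [1], [2]. The map $x\mapsto(x,1)/\sqrt2$ enforces it.

**Assumption IV.2.** There is $\tau\in(0,1]$ with the following property. For each $x\in\mathcal M$ there is a chart
$$\Phi_x(v)=x+v+q_x(v),\qquad v\in T_x\mathcal M,\quad |v|<\tau,\quad q_x(v)\perp T_x\mathcal M,$$
whose image lies in $\mathcal M$ and contains $\mathcal M\cap B(x,\tau)$. The map $q_x$ and its first derivative vanish at $0$. Its derivatives of order $j=2,\dots,4r$ have operator norm at most $\tau^{1-j}$.

Every instance of the problem has such a $\tau$, by compactness. Since charts are connected, the two classes are at least $\tau$ apart. Define
$$Q=\frac1{\rho_{\min}\tau^d},\qquad \Lambda=1+\frac Q\tau .$$
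For uniform $\mu$, $Q$ is comparable to the number of balls of radius $\tau$ needed to cover $\mathcal M$. The charts have Jacobians between $1$ and $2^{d/2}$, and $|v|\le|\Phi_x(v)-x|\le2|v|$. Consequently
$$\mu(B(x,\varrho))\gtrsim\rho_{\min}\varrho^d\quad(\varrho\le\tau),\qquad Q\gtrsim1,\qquad V:=\mathrm{vol}(\mathcal M)\le1/\rho_{\min}.\tag{5}$$

### A. Certificates

**Theorem IV.3 (An exact certificate).** *Under Setup and Assumptions IV.1–IV.2, let $L\ge1$, and let $\zeta$ be constant on each class. There is $g\in L^2(\mu)$ with*
$$\int K(x,y)g(y)\,d\mu(y)=\zeta(x)\quad\text{for all }x\in\mathcal M,\qquad \|g\|_\mu\lesssim\Lambda^2\|\zeta\|_\mu .$$
*The same holds for $K^\flat$.*

*Proof.* The proof is identical for the two kernels. Put $m_0=A\tau^{-2}\log(2+Q)$, where $A\ge16r$ is chosen in Step 1. Until then, no constant depends on $A$.

Split the integral operator of $K$ on $L^2(\mathrm{vol})$ as
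$$\mathcal T=\mathcal T_0+\mathcal T_{\rm lo}+\mathcal T_{\rm hi},$$
according to $m=0$, $1\le m<m_0$ and $m\ge m_0$ in (3). All three parts are positive semidefinite.

*Step 1: the fine scales.* Set
$$w_m=c_m(2\pi/m)^{d/2},\qquad h(\lambda)=\sum_{m\ge m_0}w_me^{-\lambda/(2m)},\qquad E_m=P_m-e^{-\mathcal L/(2m)}.$$
Then $\mathcal T_{\rm hi}=h(\mathcal L)+\sum_{m\ge m_0}w_mE_m$.

Let $b(u)=uL^2/(u+L)^2$ and $\sigma(u)=u^{-d}b(u)$. The function $\sigma$ is nonincreasing. The function $u^{2r}\sigma(u)$ is nondecreasing, since $2r\ge d+1$. Apply the lower bound of Lemma A.1 with $u^2=m_0+\lambda$. For all $\lambda\ge0$ and $m\ge m_0$, it gives
$$h(\lambda)\gtrsim\sigma\big(\sqrt{m_0+\lambda}\big)\ge\sigma\big(\sqrt{m+\lambda}\big)\ge(1+\lambda/m)^{-r}\sigma(\sqrt m).\tag{6}$$

Lemma A.2 gives $\|(1+\mathcal L/m)^rE_m\|\lesssim1/(\tau\sqrt m)$. Combine this with (6), and apply the upper bound of Lemma A.1 on the blocks $[4^im_0,4^{i+1}m_0)$:
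$$\sum_{m\ge m_0}w_m\|h(\mathcal L)^{-1}E_m\|\lesssim\sum_{m\ge m_0}\frac{c_m}{b(\sqrt m)\,\tau\sqrt m}\lesssim\frac1{\tau\sqrt{m_0}}\lesssim A^{-1/2}.$$
Fix $A=A(d)$ so that the left side is at most $1/2$. Then
$$\mathcal T_{\rm hi}=h(\mathcal L)(I+Z),\qquad\|Z\|\le\tfrac12.\tag{7}$$

*Step 2: inverting the fine scales.* Write $h_0=h(0)$. The terms of $h_0$ with $m\ge m_0+\lambda$ sum to at most $\sqrt e\,h(\lambda)$. By Lemma A.1, the other terms sum to at most a constant times
$$\sum_{i\ge0:\;4^im_0<m_0+\lambda}\sigma(2^i\sqrt{m_0})\le\sigma\big(\sqrt{m_0+\lambda}\big)\sum_{i\ge0}\Big(\frac{m_0+\lambda}{4^im_0}\Big)^r.$$
With (6), this proves $h_0\lesssim(1+\lambda/m_0)^rh(\lambda)$.

Define $\|u\|_*=\|(1+\mathcal L/m_0)^ru\|$. For $\gamma>0$, (7) gives
$$\mathcal T_{\rm hi}+\gamma=(h(\mathcal L)+\gamma)\big(I+(h(\mathcal L)+\gamma)^{-1}h(\mathcal L)Z\big).$$
The second factor has an inverse of norm at most $2$. Therefore
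$$\|(\mathcal T_{\rm hi}+\gamma)^{-1}u\|\lesssim\|u\|_*/h_0.\tag{8}$$

*Step 3: the coarse scales.* For $0<\gamma\le h_0$, let $g_\gamma=(\mathcal T+\gamma)^{-1}\zeta$. Then
$$(\mathcal T_{\rm hi}+\gamma)g_\gamma=\zeta-\mathcal T_{\rm lo}g_\gamma-\mathcal T_0g_\gamma.\tag{9}$$
We bound each term on the right in the norm $\|\cdot\|_*$. Since $\mathcal L\zeta=0$, we have $\|\zeta\|_*=\|\zeta\|$.

The inequality $\mathcal T\succeq\mathcal T_{\rm hi}$ and (8) give the energy bound
$$\mathcal E:=\langle g_\gamma,(\mathcal T+\gamma)g_\gamma\rangle\le\langle\zeta,(\mathcal T_{\rm hi}+\gamma)^{-1}\zeta\rangle\lesssim\|\zeta\|^2/h_0.$$
Lemma A.3 then yields
$$\|\mathcal T_{\rm lo}g_\gamma\|_*^2\lesssim V\sqrt{m_0}\,\mathcal E\lesssim\frac{V\sqrt{m_0}}{h_0}\|\zeta\|^2.$$

By (7), $\|\mathcal T_{\rm hi}+\gamma\|\le3h_0$. Hence $\|(\mathcal T_{\rm hi}+\gamma)g_\gamma\|^2\le3h_0\mathcal E\lesssim\|\zeta\|^2$. The function $\mathcal T_0g_\gamma$ is constant, so (9) gives
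$$\|\mathcal T_0g_\gamma\|_*=\|\mathcal T_0g_\gamma\|\lesssim\|\zeta\|+\|\mathcal T_{\rm lo}g_\gamma\|.$$
Applying (8) to (9), we conclude that
$$\|g_\gamma\|\lesssim\frac1{h_0}\Big(1+\frac{V\sqrt{m_0}}{h_0}\Big)^{1/2}\|\zeta\|.\tag{10}$$

*Step 4: the limit.* The bound (10) does not depend on $\gamma$. A weak subsequential limit $g_0$ as $\gamma\to0$ therefore satisfies (10) and $\mathcal Tg_0=\zeta$. Both sides of this equation are continuous, so it holds everywhere.

Take $g=g_0/\rho$. Then $\|g\|_\mu\le\rho_{\min}^{-1/2}\|g_0\|$ and $\|\zeta\|\le\rho_{\min}^{-1/2}\|\zeta\|_\mu$. By (6), $h_0\gtrsim\sigma(\sqrt{m_0})\gtrsim m_0^{-(d+1)/2}$ for every $L\ge1$. Substituting into (10) and using (5),
$$\|g\|_\mu\lesssim Q^{3/2}\tau^{-2}\log^{3d/4+1}(2+Q)\,\|\zeta\|_\mu\lesssim\Lambda^2\|\zeta\|_\mu.\qquad\blacksquare$$

The residual is zero and the norm bound does not involve $L$, so the theorem solves the certificate problem. The proof never requires the interactions between different sheets of $\mathcal M$ to be small at coarse scales. This is why neither a large depth nor a clover number appears.

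For curves with $L\ge m_0$, Lemma A.1 gives $h_0\gtrsim\log L$. If also $\log L\ge V\sqrt{m_0}$, then (10) gives $\|g\|_\mu\lesssim\|\zeta\|_\mu/(\rho_{\min}\log L)$. This recovers the form of the bound that [2] obtains at exponential depth.

### B. Learning by gradient descent

Two further difficulties arise in training. The error must be controlled at every point of $\mathcal M$. Also, the initial error contains the random function $f_{\theta_0}$, which Theorem IV.3 does not cover. In [1], large depth makes $f_{\theta_0}$ nearly constant. We use (4) instead, which holds at every depth.

**Theorem IV.4 (Separation at every depth).** *There are a constant $B=B(d)$ and an absolute constant $C_0$ with the following property. Under Setup and Assumptions IV.1–IV.2, let $L\ge1$, $0<\eta\le1/L$ and $0<\delta<1/2$. Put*
$$\Gamma=L+\log(nF\Lambda/\delta),\qquad T_0=B\Lambda^4\Gamma^{3d+1}.$$
*Suppose that*
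$$T:=k\eta\ge T_0,\qquad N\ge\Gamma^3T_0^2,\qquad n\ge(T\log N)^{C_0}.$$
*Then, with probability at least $1-\delta$ over the sample and the initialization,*
$$\sup_{x\in\mathcal M}|f_{\theta_k}(x)-f_\star(x)|\le\tfrac12 .$$

*Proof.* We take $B$ large, and no implicit constant depends on it. The proof uses five events, each failing with probability at most $\delta/5$.

*Step 1: training with the limiting kernel.* Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$ on $\mathcal M$, and let $K_x=K(\cdot,x)$. Then $\|K_x\|_{\mathcal H}^2=L$. Put
$$\mathcal C=\int K_x\otimes K_x\,d\mu(x),\qquad\widehat{\mathcal C}=\frac1N\sum_iK_{x_i}\otimes K_{x_i},\qquad U=(I-\eta\widehat{\mathcal C})^k.$$
McDiarmid's inequality in Hilbert–Schmidt norm gives the first event:
$$\|\mathcal C-\widehat{\mathcal C}\|\lesssim L\sqrt{\log(5/\delta)/N}\lesssim1/T_0.$$
Fix a sample in this event. We have $0\preceq U\preceq I$. Since $\lambda(1-\eta\lambda)^{2k}\le1/T$ on $[0,L]$, we also have $\|U\mathcal CU\|\lesssim1/T_0$. Equivalently, $\|Uv\|_\mu\lesssim T_0^{-1/2}\|v\|_{\mathcal H}$ for all $v\in\mathcal H$. By duality, every $g\in L^2(\mu)$ satisfies
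$$\Big\|U\int g(y)K_y\,d\mu(y)\Big\|_{\mathcal H}\lesssim\frac{\|g\|_\mu}{\sqrt{T_0}}.\tag{11}$$

For any function $u_0$ on $\mathcal M$, consider the iteration
$$u_{j+1}=u_j-\frac\eta N\sum_iK_{x_i}\,u_j(x_i).\tag{12}$$
It does not increase the empirical norm $\|u\|_N=(N^{-1}\sum_iu(x_i)^2)^{1/2}$. Hence $u_k(x)=\omega_x(u_0)$, where $\omega_x$ is a signed measure on $\{x,x_1,\dots,x_N\}$ of total variation at most $1+TL$. This measure does not depend on the network weights.

On $\mathcal H$, the functional $\omega_x$ is represented by $UK_x$. Theorem IV.3 and (11) therefore give, for all $x$,
$$\omega_x(f_\star)^2+\omega_x(1)^2\lesssim\frac{L\Lambda^4}{T_0}\le\frac1{B\Gamma}.\tag{13}$$

*Step 2: the covariance of the initial function.* Since $\nu_j\le\nu_0$, formula (2) gives $\|K_x-K_y\|_{\mathcal H}^2\lesssim L^2|x-y|$. Compare $K_x$ with the $\mu$-average of $K_y$ over $B(x,\varrho)$, and apply (11) to that average. By (5), for $\varrho\le\tau$,
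$$\|UK_x\|_{\mathcal H}^2\lesssim L^2\varrho+\frac1{T_0\rho_{\min}\varrho^d}.$$
Choose $\varrho=\tau B^{-1/(d+1)}\Gamma^{-3}$. Both terms are then at most $B^{-1/(d+1)}/\Gamma$. By (4), the kernel $1+K-\Psi$ is positive semidefinite. Thus
$$\iint\Psi\,d\omega_x\,d\omega_x\le\omega_x(1)^2+\|UK_x\|_{\mathcal H}^2\lesssim\frac{B^{-1/(d+1)}}\Gamma.\tag{14}$$

*Step 3: reduction to a finite set.* Standard bounds for Gaussian matrices [19] give the second event:
$$\|W^1\|\le5\sqrt F,\qquad\|W^\ell\|\le5\quad(2\le\ell\le L),\qquad\|W^{L+1}\|\le5\sqrt n.$$
On this event, $f_\theta$ is $6^{L+1}\sqrt{nF}$-Lipschitz whenever $|\theta-\theta_0|\le1$.

Let $\mathcal N$ be a maximal separated subset of $\mathcal M$ at scale $\tau/(4\cdot6^{L+1}\sqrt{nF})$. By (5), $\log|\mathcal N|\lesssim\Gamma$. Every point of $\mathcal M$ has the same label as its nearest point in $\mathcal N$. It therefore suffices to prove that $|\theta_k-\theta_0|\le1$ and that $|f_{\theta_k}-f_\star|\le1/4$ on $\mathcal N$.

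Put $S=T\log N$, so that $S\ge T\ge B\Gamma^4$. Apply Lemma B.1 with
$$\mathcal X=\mathcal N\cup\{x_1,\dots,x_N\},\qquad R=S^3,\qquad\xi=S^{-6}.$$
Its width condition holds for a suitable absolute $C_0$. Its conclusion is the third event.

Condition on hidden weights that satisfy the first inequality of that lemma. Then $f_{\theta_0}$ is a centered Gaussian process whose covariance on $\mathcal X$ is within $\xi$ of $\Psi$. By (14), for $x\in\mathcal N$,
$$\operatorname{Var}\omega_x(f_{\theta_0})\lesssim\frac{B^{-1/(d+1)}}\Gamma+\xi(1+TL)^2\lesssim\frac{B^{-1/(d+1)}}\Gamma.$$
Write $e_j=f_{\theta_j}-f_\star$. For large $B$, Gaussian tail bounds and (13) give the last two events:
$$\max_{x\in\mathcal N}|\omega_x(e_0)|\le\tfrac18,\qquad\max_i|e_0(x_i)|\le S.\tag{15}$$

*Step 4: the finite network follows the limiting kernel.* Let $J(\theta,x)=\sqrt{2/n}\,\nabla_\theta f_\theta(x)$. Along a segment in parameter space, every preactivation is piecewise polynomial. We may choose the pieces so that, on each, it has a constant sign or vanishes identically. The chain rule therefore holds at all but finitely many points, and (1) gives
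$$e_{j+1}(x)=e_j(x)-\frac\eta N\sum_iK_j(x,x_i)e_j(x_i),$$
where
$$K_j(x,y)=\int_0^1\big\langle J(\theta_j+t(\theta_{j+1}-\theta_j),x),\,J(\theta_j,y)\big\rangle\,dt.$$

We show by induction that $|\theta_j-\theta_0|\le R/\sqrt n$ and $\|e_j\|_N\le(1+\eta\xi)^jS\le3S$ for $j\le k$. Suppose this holds up to some $j<k$. Lemma B.1 gives $|J|^2\le2L$ at these iterates, so
$$|\theta_{j+1}-\theta_0|\le T\sqrt{2/n}\,\sqrt{2L}\cdot3S\le R/\sqrt n.$$
The lemma then gives $|K_j-K|\le\xi$ on $\mathcal X\times\mathcal X$. Hence $\|e_{j+1}\|_N\le(1+\eta\xi)\|e_j\|_N$, which completes the induction.

Run (12) from $u_0=e_0$. Subtracting the two recursions on the sample gives $\|e_j-u_j\|_N\le3\xi TS$. Subtracting them at $x\in\mathcal N$ then gives
$$|e_k(x)-\omega_x(e_0)|\le T(3L\xi TS+3\xi S)\le6S^{-2}\le\tfrac18.$$
With (15), this shows $|e_k|\le1/4$ on $\mathcal N$. Finally, $R/\sqrt n\le1$ for $C_0\ge6$. $\blacksquare$

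The width enters $\Gamma$ only through its logarithm. With $\eta=1/L$, the hypotheses can therefore be met with
$$n,\ N,\ k\ \le\ C(d)\,\Lambda^{C}\big(L+\log(F/\delta)\big)^{Cd}$$
for an absolute constant $C$. In particular, the depth need not grow with the complexity of the manifolds. The sample size must.

**Proposition IV.5 (A necessary sample size).** *For each $d$ there are pairs $(\mathcal M,\mu)$ with arbitrarily large $\Lambda$ and the following property. Every learner given at most $c(d)\Lambda^{(d+1)/(d+2)}$ samples fails to separate the classes with probability at least $1/2$, for some labeling.*

*Proof.* For small $\tau$, a cap of angular radius $\pi/4$ in $\mathbb S^{d+1}$ contains $p\asymp\tau^{-(d+1)}$ round $d$-spheres of radius $C(d)\tau$ at mutual distance at least $\tau$. Their union satisfies both assumptions. With uniform $\mu$, it has $\Lambda\asymp p/\tau\asymp p^{(d+2)/(d+1)}$.

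Label the spheres by independent fair signs. Fewer than $p$ samples leave some sphere unseen, and its label is independent of the data. The failure probability is thus at least $1/2$ on average over labelings. $\blacksquare$

## V. Conclusions

We solved the certificate problem and the multiple manifold problem in every dimension and at every depth. The proof treats the NTK as a mixture of geometric graphs and inverts its fine scales as a manifold convolution.

The result has limitations. As in [1], [2], the networks are wide enough to stay in the kernel regime, and the exponent in the width is large. The exponent of the depth grows linearly with $d$. The upper and lower bounds on the sample size are both polynomial in $\Lambda$, but their exponents do not match. Manifolds with boundary, or without bounds on higher derivatives, are not covered.

## References

[1] S. Buchanan, D. Gilboa and J. Wright, "Deep networks and the multiple manifold problem," *ICLR*, 2021.

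[2] T. Wang, S. Buchanan, D. Gilboa and J. Wright, "Deep networks provably classify data on curves," *NeurIPS*, 2021.

[3] C. F. Deberaldini Netto, Z. Wang and L. Ruiz, "Graph semi-supervised learning for point classification on data manifolds," arXiv:2506.12197, 2025.

[4] S. Dirksen, M. Genzel, L. Jacques and A. Stollenwerk, "The separation capacity of random neural networks," *JMLR*, 2022.

[5] Y. Liu and J. Yang, "Two-layer random ReLU networks can separate disjoint classes," arXiv:2611.04211, 2026.

[6] Z. Chen, Y. Cao, D. Zou and Q. Gu, "How much over-parameterization is sufficient to learn deep ReLU networks?" *ICLR*, 2021.

[7] B. Kiani, J. Wang and M. Weber, "Hardness of learning neural networks under the manifold hypothesis," *NeurIPS*, 2024.

[8] A. Jacot, F. Gabriel and C. Hongler, "Neural tangent kernel: Convergence and generalization in neural networks," *NeurIPS*, 2018.

[9] A. Daniely, R. Frostig and Y. Singer, "Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity," *NeurIPS*, 2016.

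[10] A. Bietti and F. Bach, "Deep equals shallow for ReLU networks in kernel regimes," *ICLR*, 2021.

[11] L. Chen and S. Xu, "Deep neural tangent kernel and Laplace kernel have the same RKHS," *ICLR*, 2021.

[12] Z. Allen-Zhu, Y. Li and Z. Song, "A convergence theory for deep learning via over-parameterization," *ICML*, 2019.

[13] S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov and R. Wang, "On exact computation with an infinitely wide neural net," *NeurIPS*, 2019.

[14] Y. Yao, L. Rosasco and A. Caponnetto, "On early stopping in gradient descent learning," *Constructive Approximation*, 2007.

[15] M. Belkin and P. Niyogi, "Towards a theoretical foundation for Laplacian-based manifold methods," *J. Comput. Syst. Sci.*, 2008.

[16] R. Coifman and S. Lafon, "Diffusion maps," *Appl. Comput. Harmon. Anal.*, 2006.

[17] X. Cheng and N. Wu, "Learning manifold diffusion semigroups from graph transition matrices," arXiv:2605.25383, 2026.

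[18] Z. Wang, L. Ruiz and A. Ribeiro, "Stability to deformations of manifold filters and manifold neural networks," *IEEE Trans. Signal Process.*, 2024.

[19] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

## Appendix A. Auxiliary results for Theorem IV.3

The first lemma measures the weight that the NTK places on each bandwidth. It starts from the decay of the angles $\nu_j$, which is also studied in [1], [2].

**Lemma A.1.** *Let $b(u)=uL^2/(u+L)^2$. There is an absolute constant $C$ such that, for all $L\ge1$ and $u\ge1$, the coefficients of $K$ and of $K^\flat$ satisfy*
$$\sum_{u^2\le m\le4u^2}c_m\ \lesssim\ b(u)\ \lesssim\sum_{u^2\le m\le Cu^2}c_m.$$

*Proof.* Let $0<\nu\le\pi/3$. We have $0<\varphi(\nu)<\nu$ and $\varphi(\nu)=\nu-\nu^2/(3\pi)+O(\nu^3)$. Therefore
$$\frac1{\varphi(\nu)}-\frac1\nu\asymp1,\qquad1-\frac\nu\pi=\Big(\frac{\varphi(\nu)}\nu\Big)^3e^{O(\nu^2)}.$$
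Set $\nu_0=\nu$ and $a=1/\nu$. The first relation gives $\nu_j\asymp1/(a+j)$, so $\sum_j\nu_j^2\lesssim1$. The second gives, for $\ell\le i$,
$$\prod_{j=\ell}^{i-1}\Big(1-\frac{\nu_j}\pi\Big)\asymp\Big(\frac{a+\ell}{a+i}\Big)^3.$$
Since $\varphi'(\nu)=(1-\nu/\pi)\sin\nu/\sin\varphi(\nu)$, we also have
$$\nu_j':=\frac{d\nu_j}{d\nu}=\frac{\sin\nu}{\sin\nu_j}\prod_{i<j}\Big(1-\frac{\nu_i}\pi\Big)\asymp\frac{a^2}{(a+j)^2}.$$

The negative logarithmic derivative of the $\ell$th term of $K$ is
$$\nu_\ell'\tan\nu_\ell+\sum_{j=\ell}^{L-1}\frac{\nu_j'}{\pi-\nu_j}\asymp\frac{a^2(L-\ell)}{(a+\ell)(a+L)}.$$
For $K^\flat$ the tangent term is absent, and the estimate is unchanged. Since $\cos\nu_\ell\ge1/2$, both kernels satisfy
$$-\frac{dK}{d\nu}\asymp\frac{a^2}{(a+L)^4}\sum_{\ell=0}^{L-1}(a+\ell)^2(L-\ell)\asymp\frac{a^2L^2}{(a+L)^2}.$$

For $v\ge2$, choose $\nu$ with $\cos\nu=e^{-1/v^2}$. Then $a\asymp v$, and
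$$\sum_mc_m\frac m{v^2}e^{-m/v^2}=\frac{\cos\nu}{v^2\sin\nu}\Big(-\frac{dK}{d\nu}\Big)\asymp b(v).\tag{16}$$
Taking $v=2u$ proves the upper bound.

For the lower bound, note that $b(w)\le b(v)\max(w/v,v/w)$ for all $w>0$. By the upper bound, the block $[w^2,4w^2)$ with $w=2^i$ contributes to (16) at most a constant times
$$b(v)\max(w/v,v/w)\,(w/v)^2e^{-w^2/v^2}.$$
For $H\ge2$, the blocks with $w\notin[v/H,Hv]$ thus contribute $O(b(v)/H)$ in total. For a large absolute $H$, it follows that
$$\sum_{v^2/H^2\le m\le4H^2v^2}c_m\gtrsim b(v).$$
Take $v=Hu$. $\blacksquare$

**Lemma A.2.** *If $m\ge16r\,\tau^{-2}\log(2+Q)$, then*
$$\big\|(1+\mathcal L/m)^r\big(P_m-e^{-\mathcal L/(2m)}\big)\big\|\lesssim\frac1{\tau\sqrt m}.$$

*Proof.* By Assumption IV.1, $P_m$ is defined for real $m$. Note that $m\ge8r$ and $m\tau^2\ge1$. Put $z=|x-y|$, so that $0\le s=1-z^2/2\le e^{-z^2/2}$.

Integrating over $B(x,\tau)$ in the chart $\Phi_x$, and using (5) outside it, gives
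$$\sup_x\int m^{d/2}e^{-mz^2/8}\,d\mathrm{vol}(y)\lesssim1+Q(m\tau^2)^{d/2}e^{-m\tau^2/8}\lesssim1.\tag{17}$$
By Schur's test, a kernel bounded in absolute value by $m^{d/2}e^{-mz^2/8}$ defines an operator of norm $O(1)$.

*Approximation.* The component of $y-x$ normal to $T_x\mathcal M$ has length at most $z^2/\tau$. This follows from the chart if $z<\tau$, and is trivial otherwise. At the center of the chart, $\Delta$ is the Euclidean Laplacian in $v$. Differentiating $s=1-|\Phi_x(v)-y|^2/2$ there gives
$$|\nabla_xs|^2=z^2+O(z^4/\tau^2),\qquad\Delta_xs=-d+O(z^2/\tau^2).$$

Let $t=1/(2m)$ and $p_t(x,y)=(m/2\pi)^{d/2}s^m$. Direct differentiation yields
$$(\partial_t+\mathcal L_x)p_t=-\Big(\frac m{2\pi}\Big)^{d/2}s^{m-2}\Big[ms(sd+\Delta_xs)+2m^2s^2\log s+m(m-1)|\nabla_xs|^2\Big].$$
Since $2s^2\log s=-z^2+O(z^4)$, the bracket is $O\big((mz^2+m^2z^4)/\tau^2\big)$. The whole expression is therefore $O(\tau^{-2}m^{d/2}e^{-mz^2/8})$, and it defines an operator of norm $O(\tau^{-2})$. The same bound holds at all smaller $t$.

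For continuous $u$, we have $P_mu\to u$ uniformly as $m\to\infty$. Duhamel's formula and the contractivity of $e^{-t\mathcal L}$ now give
$$\|E_m\|\lesssim1/(m\tau^2),\qquad E_m=P_m-e^{-\mathcal L/(2m)}.\tag{18}$$

*Smoothing.* For $1\le j\le2r$, the operator $\mathcal L^j$ at the center of the chart has the form
$$\mathcal L^j=\sum_{1\le|\beta|\le2j}O(\tau^{|\beta|-2j})\,\partial_v^\beta.\tag{19}$$
The first derivatives of $s$ are $O(z)$. Its derivatives of order $2\le i\le4r$ are $O(\tau^{2-i}+z\tau^{1-i})$. In both cases $m|\partial^\beta s|\lesssim m^{|\beta|/2}(1+\sqrt m\,z)$. The chain rule gives
$$|m^{-j}\mathcal L_x^js^m|\lesssim(1+\sqrt m\,z)^{2j}s^{m-2j}\lesssim e^{-mz^2/8}.$$
By (17), $\|(1+\mathcal L/m)^{2r}P_m\|\lesssim1$. The heat operator obeys the same bound by the spectral theorem, and hence so does $E_m$. By Cauchy–Schwarz and (18),
$$\|(1+\mathcal L/m)^rE_mu\|^2\le\|E_mu\|\,\|(1+\mathcal L/m)^{2r}E_mu\|\lesssim\frac{\|u\|^2}{m\tau^2}.\qquad\blacksquare$$

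**Lemma A.3.** *In the notation of the proof of Theorem IV.3, every $g\in L^2(\mathrm{vol})$ satisfies*
$$\|\mathcal T_{\rm lo}g\|_*^2\lesssim V\sqrt{m_0}\,\langle g,\mathcal T_{\rm lo}g\rangle.$$

*Proof.* Consider the function
$$\langle\Phi_x(v),\Phi_x(v')\rangle=1-\tfrac12|\Phi_x(v)-\Phi_x(v')|^2.$$
At the origin it has value $1$ and gradient $0$, and its derivatives of order $2\le i\le4r$ are $O(\tau^{2-i})$. Since $\tau^{-2}\le m_0$, its $m$th power has derivatives of order $i$ of size $O(m_0^{i/2})$ there, for every integer $m<m_0$. By (19), for $j\le r$,
$$\big|(\mathcal L/m_0)^jx^{\otimes m}\big|^2=m_0^{-2j}\,\mathcal L_x^j\mathcal L_y^j\langle x,y\rangle^m\big|_{y=x}\lesssim1.$$

Put $G_m=\int y^{\otimes m}g(y)\,d\mathrm{vol}(y)$. With sums over $1\le m<m_0$,
$$\mathcal T_{\rm lo}g(x)=\sum c_m\langle x^{\otimes m},G_m\rangle,\qquad\langle g,\mathcal T_{\rm lo}g\rangle=\sum c_m|G_m|^2.$$
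Cauchy–Schwarz gives
$$|(1+\mathcal L/m_0)^r\mathcal T_{\rm lo}g(x)|^2\lesssim\Big(\sum c_m\Big)\langle g,\mathcal T_{\rm lo}g\rangle.$$
By Lemma A.1 and $b(u)\le u$, the first factor is $O(\sqrt{m_0})$. Integrate over $x$. $\blacksquare$

## Appendix B. Auxiliary results for Theorem IV.4

We use the Bernstein and Hanson–Wright inequalities and standard net bounds for operator norms [19]. All constants in this appendix are absolute.

**Lemma B.1.** *There is an absolute constant $C_1$ with the following property. Let $\mathcal X$ be a finite nonempty set of unit vectors, let $R\ge1$, and let $\xi,\delta\in(0,1/2]$. Suppose that*
$$n\ge\big(LR\log(2|\mathcal X|/\delta)/\xi\big)^{C_1}.$$
*With probability at least $1-\delta$, for all $x,y\in\mathcal X$ and all $\theta,\theta'$ within Euclidean distance $R/\sqrt n$ of $\theta_0$,*
$$|\langle\alpha^L_{\theta_0}(x),\alpha^L_{\theta_0}(y)\rangle-\Psi(x,y)|\le\xi,\qquad|\langle J(\theta,x),J(\theta',y)\rangle-K(x,y)|\le\xi.$$

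*Proof.* Set
$$\chi=\log(2nL|\mathcal X|/\delta),\qquad\varepsilon=\sqrt{\chi/n},\qquad p=\lfloor n^{3/4}\rfloor,\qquad q=\varepsilon\sqrt p\le n^{-1/8}\sqrt\chi.$$
For large $C_1$, every polynomial in $L,R,\chi,1/\xi$ that occurs below is at most $n^{1/100}$. We reveal the layers in order, and take union bounds over inputs, layers and coordinates.

Let $z^\ell=W^\ell\alpha^{\ell-1}$, and let $D^\ell$ be the diagonal matrix of indicators of $z_i^\ell>0$. For $1\le a\le b\le L$, define
$$G_{b,a}=D^bW^b\cdots D^{a+1}W^{a+1},\qquad G_{a,a}=I,$$
and for $a<b$ put $H_{b,a}=W^bG_{b-1,a}$. Let
$$o=\sqrt{2/n}\,(W^{L+1})^\top,\qquad\bar\beta^\ell=G_{L,\ell}^\top o,\qquad\beta^\ell=D^\ell\bar\beta^\ell.$$
The blocks of $J$ are $\beta^\ell(\alpha^{\ell-1})^\top$ for $\ell\le L$, and $\sqrt{2/n}\,\alpha^L$.

*Step 1: activations.* Let $\hat\nu_\ell$ be the angle between $\alpha^\ell(x)$ and $\alpha^\ell(y)$. Given the earlier layers, their inner product is an average of $n$ independent subexponential variables, with mean $|\alpha^{\ell-1}(x)||\alpha^{\ell-1}(y)|\kappa_1(\cos\hat\nu_{\ell-1})$. Since $\kappa_1$ is $1$-Lipschitz, Bernstein's inequality gives
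$$|\alpha^\ell|=1+O(L\varepsilon),\qquad\cos\hat\nu_\ell=\cos\nu_\ell+O(L\varepsilon),\qquad\hat\nu_\ell=\nu_\ell+O(\sqrt{L\varepsilon}).$$
This proves the first claim. Bernstein's inequality also gives
$$\frac2n\operatorname{tr}\big(D^\ell(x)D^\ell(y)\big)=1-\frac{\hat\nu_{\ell-1}}\pi+O(\varepsilon),\qquad\#\{i:|z_i^\ell|\le n^{-5/6}\}\lesssim n^{2/3}.\tag{20}$$

*Step 2: matrix products.* Let $u$ depend only on the layers before $\ell$. By the sign symmetry of the rows of $W^\ell$, the conditional mean of $|D^\ell W^\ell u|^2$ is at most $|u|^2$. This variable exceeds $(1+1/L)|u|^2$ with probability at most $e^{-cn/L^2}$. For each fixed $u$, therefore,
$$|G_{b,a}u|\le2|u|\quad\text{except with probability }Le^{-cn/L^2}.\tag{21}$$

Split the coordinates into $O(L^2)$ blocks of size at most $c'n/L^2$, with $c'$ small. Apply (21) on a net of the unit sphere of each block. This gives $\|G_{b,a}\|\lesssim L$. Since the square matrices $W^b$ have norm $O(1)$, also $\|H_{b,a}\|\lesssim L$.

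Next take a $1/4$-net of the unit sphere on each support of size $p$. Together these nets have $e^{O(p\log n)}$ points, and $p\log n\ll n/L^2$, so (21) holds on all of them. For net points $u$ and $v$, the variable $v^\top H_{b,a}u$ is conditionally Gaussian with variance at most $8/n$. Hence every $p\times p$ submatrix of $H_{b,a}$ has norm $O(q)$. The same argument, with $o$ and coordinate vectors, shows that every entry of $\bar\beta^\ell$ is $O(\varepsilon)$.

*Step 3: the initial kernel.* Fix $\ell$. Let $A_j=G_{j,\ell}D^\ell$ at input $x$, and let $A_j'$ be the same matrix at input $y$. Put $t_j=(2/n)\operatorname{tr}(A_j^\top A_j')$. The Hanson–Wright inequality in $o$ gives
$$\langle\beta^\ell(x),\beta^\ell(y)\rangle=t_L+O(L^2\varepsilon).$$

For $j>\ell$, let $u,u'$ be corresponding columns of $A_{j-1},A_{j-1}'$. They have norm at most $2$, by (21). Let $\Pi$ project onto the span of $\alpha^{j-1}(x)$ and $\alpha^{j-1}(y)$. The gates of layer $j$ depend only on $W^j\Pi$, which is conditionally independent of $W^j(I-\Pi)$. Computing the conditional mean and applying Bernstein's inequality gives
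$$\langle D^j(x)W^ju,\,D^j(y)W^ju'\rangle=\Big(1-\frac{\hat\nu_{j-1}}\pi\Big)\langle u,u'\rangle+O\big(|\Pi u||\Pi u'|+\varepsilon\big).$$

Since $\Pi$ has rank at most two, the products $|\Pi u||\Pi u'|$ sum to $O(L^2)$ over the columns. Thus
$$t_j=(1-\hat\nu_{j-1}/\pi)\,t_{j-1}+O(\varepsilon+L^2/n).$$
Starting from (20), we obtain
$$\langle\beta^\ell(x),\beta^\ell(y)\rangle=\prod_{j=\ell-1}^{L-1}(1-\nu_j/\pi)+O(L^2\sqrt\varepsilon).$$
Summing over the blocks of $J$ gives $\langle J(\theta_0,x),J(\theta_0,y)\rangle=K(x,y)+O(L^3\sqrt\varepsilon)$.

*Step 4: perturbed weights.* The rest of the argument is deterministic. Replace each $D^j$ in $H_{b,a}$ by $D^j+S^j$, where $S^j$ is diagonal, has norm at most $1$ and has at most $p$ nonzero entries. Expand the product. There are at most $L^i$ terms with $i\ge1$ factors $S^j$, and by Step 2 each has norm at most $(CL)^2(Cq)^{i-1}$. Since $CLq\le1/2$,
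$$\text{every such perturbed product has norm }O(L^3).\tag{22}$$

Use tildes for quantities computed at $\theta$. We can write
$$\tilde\alpha^\ell-\alpha^\ell=(D^\ell+S^\ell)(\tilde z^\ell-z^\ell),$$
where $S^\ell$ is diagonal, has norm at most $1$ and is supported on the gates that change. Also
$$\tilde z^\ell-z^\ell=W^\ell(\tilde\alpha^{\ell-1}-\alpha^{\ell-1})+(\tilde W^\ell-W^\ell)\tilde\alpha^{\ell-1}.$$

Suppose that in each layer $j<\ell$ at most $p$ gates change and $|\tilde\alpha^j|\le2$. Unrolling the two identities and using (22) gives $|\tilde z^\ell-z^\ell|\lesssim L^4R/\sqrt n$. Hence $|\tilde\alpha^\ell|\le2$. By (20), the number of gates that change in layer $\ell$ is at most
$$O(n^{2/3})+n^{5/3}|\tilde z^\ell-z^\ell|^2=O(L^8R^2n^{2/3})\le p.$$
By induction, these bounds hold in every layer.

For the backward vectors with $\ell<L$,
$$\tilde\beta^\ell-\beta^\ell=\tilde D^\ell(W^{\ell+1})^\top(\tilde\beta^{\ell+1}-\beta^{\ell+1})+\tilde D^\ell(\tilde W^{\ell+1}-W^{\ell+1})^\top\tilde\beta^{\ell+1}+(\tilde D^\ell-D^\ell)\bar\beta^\ell.$$
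The last term has at most $p$ nonzero entries, each $O(\varepsilon)$, so its norm is $O(q)$. The middle term has norm at most $2R/\sqrt n\le q$ as long as $|\tilde\beta^{\ell+1}|\le2$. At the top layer,
$$\tilde\beta^L-\beta^L=\tilde D^L(\tilde o-o)+(\tilde D^L-D^L)o,$$
which has norm $O(q)$. Downward induction with (22) gives $|\tilde\beta^\ell-\beta^\ell|\lesssim L^4q$ and $|\tilde\beta^\ell|\le2$.

Each block of $J$ thus has norm $O(1)$ and changes by $O(L^4q)$. The total error in the kernel is $O(L^5q+L^3\sqrt\varepsilon)$, which is at most $\xi$. $\blacksquare$
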